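# Identifiability of Causal Graphs from Misclassified Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure learning for Bayesian networks rests on conditional independence, which misclassification destroys. When every variable has its own unknown noise transition matrix, identifiability has been studied for trees and for linear models, but general categorical networks have lacked a characterization. We give one for all directed acyclic graphs, with generic parameters and $K\ge3$ categories per variable. The transition matrix of a variable is identifiable exactly when the variable lies in two families, neither of which contains the other. Two graphs are indistinguishable exactly when they are related by Markov equivalence and one further move, which exchanges a variable with a proxy. We also obtain the exact model dimension and a consistent estimator of the equivalence class. The graph characterization is false for $K=2$. Our starting point is the three-view argument that Liu, Cheng and Zhang used for label noise.

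## 1 Introduction

With clean data, a Bayesian network can be identified up to Markov equivalence [4, 5]. Recorded diagnoses, survey answers and machine annotations are seldom clean. If $X_a$ and $X_b$ are independent given $X_v$, they are usually dependent given a noisy record of $X_v$, so a standard algorithm adds a false edge. Known noise can be inverted, but noise rates are rarely known.

Liu, Cheng and Zhang [1] show that the transition matrix of a label can be identified from three conditionally independent views, and that features can serve as views in place of repeated labels. In a network, the neighbors of a variable are natural candidates for such features. The difficulty is that they become independent only after conditioning on other variables, whose noise is also unknown.

We ask: (1) Which transition matrices are identifiable? (2) Which graphs can be told apart? (3) How should a graph be selected from noisy data? For $K\ge3$ and generic parameters, our answers are:

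1. Three views are necessary and sufficient: the variable's own record and two incomparable families (Theorem 1).
2. Unknown noise adds exactly one move to Markov equivalence (Theorem 2).
3. Minimizing an explicit dimension recovers the resulting equivalence class (Theorem 3).

We assume nothing about sparsity, the form of the conditional tables, or the size of the noise, beyond invertibility.

Sections 2 and 3 give the setting and background. Sections 4 and 5 treat single variables and whole graphs, and Section 6 gives instantiations. Full proofs are in the appendix.

### 1.1 Related works

Zhang et al. [6] and Yang et al. [7] study causal discovery under measurement error in linear models. For discrete networks, Halpern et al. [8] assume known noise rates, and Liu, Constantinou and Guo [9] give a heuristic for removing spurious edges.

The closest results concern trees. Bresler et al. [10] exhibit a non-identifiable model on three binary variables. Katiyar et al. [11] and Casanellas et al. [12] show that noisy trees are identifiable up to exchanging leaves with their neighbors. Zahin et al. [13] treat general undirected Gaussian models, but do not recover edges inside biconnected components. For a known graph with hidden variables, Allman et al. [14] apply Kruskal's theorem to identify parameters. We know of no earlier characterization for misclassified categorical networks beyond trees.

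Besides the three-view idea of [1, 2, 3], we borrow two techniques. Comparing the tangent spaces of competing decompositions is standard in tensor identifiability [15]. Expansions around the uniform distribution were used for hidden-variable networks by Evans [16].

## 2 Formulation

Let $D$ be a directed acyclic graph (DAG) on a set $V$ of $n$ vertices. The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. An unobserved vector $X\in[K]^V$ has law
$$P(x)=\prod_v\theta_v(x_v\mid x_{\mathrm{pa}(v)}).$$
We observe $\tilde X$, whose coordinates are corrupted independently according to
$$T_v[j,i]=\Pr(\tilde X_v=j\mid X_v=i).$$
Each $T_v$ is unknown and invertible.

A matrix with a vertex subscript acts on that coordinate:
$$(B_wP)(x)=\sum_jB_w[x_w,j]\,P(x^{w\to j}),$$
where $x^{w\to j}$ is $x$ with $x_w$ replaced by $j$. The observed law is $Q=TP$, with $T=\bigotimes_vT_v$. Let $\mathcal Y_D$ be the complex Zariski closure of the set of these laws. It is an irreducible variety.

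**Definition 1 (Identifiability of $T_v$).** $T_v$ is identifiable in $D$ if, for almost all $(\theta,T)$, every $(\theta',T')$ on $D$ with the same observed law has $T'_v=T_v$ up to a permutation of columns.

**Definition 2 (Indistinguishable graphs).** $D$ and $D'$ are indistinguishable if $\mathcal Y_D=\mathcal Y_{D'}$.

Thus indistinguishable graphs impose the same equality constraints on the data. Without noise, this is Markov equivalence.

## 3 Preliminary

### 3.1 Markov equivalence and moral graphs

An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{fa}(u)$. Two DAGs are Markov equivalent if and only if a sequence of covered edge reversals connects them [5].

The *moral graph* $M$ joins two vertices when they share a family. Covered reversals preserve it. We write $N(v)$ for the neighbors of $v$ in $M$, and $N[v]=N(v)\cup\{v\}$. A vertex is *simplicial* if its neighbors are pairwise adjacent.

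A set $W$ is *ancestral* if it contains the parents of its members. Then $M_W$ denotes the moral graph of the induced DAG. The smallest ancestral set containing $S$ is $\mathrm{An}(S)$.

### 3.2 Identifiability from three views

Suppose a hidden variable takes $K$ values, each with positive probability. Suppose three observations are independent given it, each with an invertible $K\times K$ conditional table. Kruskal's theorem implies that their joint law determines the three tables up to a common relabeling [1, 2, 3].

## 4 Variable-Level Identifiability

### 4.1 Having neighbors might not be sufficient

**Example 1.** In the chain $a\to v\to b$, the three records are independent given $X_v$, so $T_v$ is identifiable by Section 3.2. In the collider $a\to v\leftarrow b$, the only constraint is the independence of $X_a$ and $X_b$. Noise preserves this constraint, so none of the three transition matrices is identifiable.

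### 4.2 The necessity of two incomparable families

**Definition 3 (Pivotal vertex).** A vertex is pivotal if it lies in two families, neither of which contains the other.

**Theorem 1.** *Let $K\ge3$. Then $T_v$ is identifiable in $D$ if and only if $v$ is pivotal. Moreover, $\dim\mathcal Y_D$ equals*
$$d(D)=(K-1)\sum_vK^{|\mathrm{pa}(v)|}+K(K-1)\cdot\#\{\text{pivotal vertices}\}.$$

*Proof sketch.* If the families containing $v$ form a chain, noise at $v$ can be absorbed into the tables.

For the converse we linearize the three-view argument. Two explanations of a generic $Q$ give the same tangent space. Take nonadjacent moral neighbors $s,t$ of $v$. A second difference in $x_s$ and $x_t$ removes all table perturbations. It leaves only perturbations of the noise at common neighbors of $s$ and $t$, and a third category lets us separate these from one another. This allows us to read from the tangent space the parents of a sink, and the transition matrices of those parents with neighbors outside the sink's family. We then remove the sink and repeat. ∎

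## 5 Graph-Level Identifiability

### 5.1 Exchanging a variable with its proxy

If $p$ is the only parent of $l$, then $\tilde X_l$ and $\tilde X_p$ are both noisy records of $X_p$. The data may not reveal which record belongs to that variable.

**Definition 4 (Proxy).** A vertex $l$ is a proxy of $p$ if $\mathrm{pa}(l)=\{p\}$ and, for every child $c$ of $l$, the set $\mathrm{fa}(c)$ is comparable under inclusion with every family containing $p$ or $l$. A *proxy exchange* swaps the names of $p$ and $l$ in the DAG.

A childless vertex with one parent is a proxy. Proxies can also have children: take $a\to p\to l$ and add a common child of all three. A proxy is never pivotal.

**Theorem 2.** *Let $K\ge3$. Two DAGs are indistinguishable if and only if a sequence of covered edge reversals and proxy exchanges connects them.*

### 5.2 Selecting a graph

The complete DAG fits every law, so any selection rule must prefer smaller models.

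**Theorem 3.** *Let $K\ge3$. The following hold for almost all parameters on $D$.*

*(a) Among the DAGs $D'$ with $Q\in\mathcal Y_{D'}$, those minimizing $d(D')$ are exactly the DAGs indistinguishable from $D$.*

*(b) Given $m$ independent samples, minimize $d(D')$ over the DAGs that produce a law within Euclidean distance $m^{-1/3}$ of the empirical law. Almost surely, for all large $m$, every minimizer is indistinguishable from $D$.*

### 5.3 Limits of identifiability

**Proposition 4.** *(a) If $l$ is a proxy of $p$, then a nonempty open set of parameters on $D$ gives observed laws that are also produced by valid parameters on the exchanged DAG. If $l$ is childless, almost all parameters do.*

*(b) Theorem 2 is false for $K=2$.*

## 6 Instantiations

**Trees.** In a rooted tree, the pivotal vertices are those of degree at least two, and the proxies are the childless leaves. Theorem 2 gives the leaf exchanges familiar from [11, 12].

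**Networks that lose no structural information.** Suppose $M$ has no leaf and no two adjacent simplicial vertices. A childless proxy is a leaf of $M$. A proxy with children forms an adjacent simplicial pair with its parent (see the proof of Lemma 1). So no exchange is available, and the Markov equivalence class is identified just as it is from clean data.

**Directed grids.** Orient a grid with at least two rows and two columns rightward and downward. Only the source and the sink are simplicial, so the preceding case applies. Every vertex except the sink is pivotal, so all other transition matrices are identifiable.

## 7 Concluding Remarks

For generic networks with $K\ge3$ categories, proxy exchanges are the only structural ambiguity that unknown independent misclassification adds. Three questions remain open: the classification for binary variables, the case of unequal alphabets, and efficient estimation. The estimator in Theorem 3 searches over all DAGs.

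# Appendix

Appendix A proves the results of the main text. Appendix B shows that the regularity conditions used there are generic. We assume $K\ge3$ except in Proposition 4(b).

## A Omitted Proofs

We allow complex tables whose entries sum to one over $x_v$. A *channel* is an invertible complex $K\times K$ matrix with unit column sums. Channels form an irreducible group of dimension $K(K-1)$, and they commute with marginalization. Allowing complex parameters does not change $\mathcal Y_D$.

Write $P^W$ for the marginal on $W$, and $P^{-v}$ for the marginal on $V\setminus v$. Let $\mathcal M_D$ be the set of tensors that factorize according to $D$ and whose marginals, including the tensor itself, have no zero entry. The tables of such a tensor are ratios of its marginals. So $\mathcal M_D$ is smooth and irreducible, of dimension $(K-1)\sum_vK^{|\mathrm{pa}(v)|}$. By Bayes' rule, covered reversals preserve $\mathcal M_D$.

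We use two graph facts.

**(G1)** If $c$ is topologically last in an ancestral set $W$, its closed neighborhood in $M_W$ is $\mathrm{fa}(c)$. So every clique of $M_W$ containing $c$ lies in $\mathrm{fa}(c)$.

**(G2)** A vertex $w$ is pivotal if and only if it is non-simplicial in some $M_W$.

To prove (G2), first suppose the families containing $w$ form a chain. Its closed neighborhood in $M_W$ is then one of these families, which is a clique. Conversely, let $w$ lie in incomparable families $\mathrm{fa}(c)$ and $\mathrm{fa}(c')$, with $c$ later, and take $W=\mathrm{An}(\{c,c'\})$. If $w$ were simplicial in $M_W$, (G1) would give $\mathrm{fa}(c')\subseteq\mathrm{fa}(c)$.

### A.1 Transformations that preserve the model

**Lemma 1.** *Let $P\in\mathcal M_D$ and let $C$ be a channel. In each part, assume that the marginals of the transformed tensor have no zero entry.*

*(a) If $w$ is not pivotal, then $C_wP\in\mathcal M_D$.*

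*(b) Let $l$ be a proxy of $p$ with invertible table $\Theta[i,j]=\theta_l(i\mid j)$, and let $D^\tau$ be the exchanged DAG. Then $C_p\Theta_l^{-1}P\in\mathcal M_{D^\tau}$.*

*Proof.* It suffices to show that the marginal on each prefix of a topological order is a product of functions on cliques of that prefix's moral graph. By (G1), the ratio of consecutive marginals then depends only on a family.

(a) By (G2), $w$ is simplicial in each prefix containing it. The factors involving $x_w$ multiply to a function on one clique, and $C_w$ changes only that function.

(b) Order $D$ with $l$ immediately after $p$, and swap these two vertices to order $D^\tau$. Prefixes containing neither are unaffected.

If a prefix $W$ contains both but no child of $l$, its new marginal is
$$C[x_p,x_l]\;P^{W\setminus l}(x^{p\to x_l}).$$
This factorizes according to $D^\tau$. Summing over $x_p$ handles the prefix that contains only $l$.

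If $W$ contains a child of $l$, choose such a child $c$ with the largest family. By Definition 4, $\mathrm{fa}(c)$ contains every family of the induced DAG that meets $\{p,l\}$. Thus $p$ and $l$ both have closed neighborhood $\mathrm{fa}(c)$ in $M_W$. Exchanging them preserves $M_W$, and the two matrices change only a function on this clique. ∎

Taking $C=\Theta$ in (b) gives a rational map $\sigma:P\mapsto\Theta_p\Theta_l^{-1}P$. Its domain is nonempty: if no other table depends on $x_l$, it simply swaps two coordinates. In $\sigma P$, the table of $p$ given $l$ is again $\Theta$, so the reverse exchange inverts $\sigma$. Hence $\sigma$ is birational from $\mathcal M_D$ to $\mathcal M_{D^\tau}$, and
$$\mathcal Y_D=\mathcal Y_{D^\tau}.\tag{1}$$

### A.2 Tangent spaces and regularity

For $P\in\mathcal M_D$, let $\mathcal T_D(P)$ be the image of the differential of $(\theta,T)\mapsto TP$ at $T=I$. Its elements have the form
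$$F=P\sum_c\frac{\dot\theta_c}{\theta_c}+\sum_wB_wP,$$
where each $\dot\theta_c$ sums to zero over $x_c$ and each $B_w$ has zero column sums. This space depends only on the Markov equivalence class of $D$. For ancestral $W$, marginalization maps it onto the corresponding space at $P^W$.

Let $E=\mathbb C^K/\mathbb C\mathbf 1$, and write $[\xi]$ for the class of a vector $\xi$. Fix nonadjacent vertices $s,t$ of $M$, with common neighborhood $Z$. Given a function on $[K]^V$, regard it as a matrix in $(x_s,x_t)$ and let $\nabla$ take its class in $E\otimes E$. The result is a function of the remaining coordinates. The operator $\nabla$ kills every function that omits $x_s$ or $x_t$.

Define
$$\varphi_{wij}(x)=\mathbf 1[x_w=i]\,P(x^{w\to j})/P(x).$$
This depends only on $x_{N[w]}$. No family contains both $s$ and $t$, so
$$\nabla(F/P)=\sum_{w\in Z}\sum_{i\ne j}B_w[i,j]\,\nabla\varphi_{wij}.\tag{2}$$
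Identity (2) also holds for matrices $B_w$ with arbitrary column sums.

Consider the following conditions on $P$. Conditions (R3) and (R4) are imposed for every nonadjacent pair $s,t$.

* **(R1)** For every edge $uz$ of $M$, each $(x_u,x_z)$-slice of $P$ is invertible.
* **(R2)** If $u$ has at least two neighbors, only scalar matrices have all the vectors $P(\cdot,x_{V\setminus u})$ as eigenvectors.
* **(R3)** For each $v\in Z$ and $k\in[K]$, the functions $\nabla\varphi_{wij}$ ($w\in Z\setminus v$, $i\ne j$) and $\nabla\varphi_{vkj}$ ($j\ne k$) are linearly independent on $\{x_v=k\}$. In particular, the functions on the right of (2) are linearly independent.
* **(R4)** Let $r_x$ be $P/P^{-t}$ viewed as a vector in $x_t$, which does not depend on $x_s$. Let $\gamma:[K]^{V\setminus\{s,t\}}\to E$. If $x\mapsto\gamma(x)\otimes[\xi/r_x]$ lies in the span of the $\nabla\varphi_{wij}$ for every zero-sum vector $\xi$, then $\gamma=0$.
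* **(R5)** For distinct $v,s$ in a family $\mathrm{fa}(c)$, no channels on $\mathrm{fa}(c)\setminus\{v,s\}$ transform $P^{\mathrm{fa}(c)}$ into a tensor all of whose $(x_v,x_s)$-slices have rank one and nonzero sum.

Call $P$ *regular* if these conditions hold for every ancestral marginal of every DAG Markov equivalent to $D$.

**Lemma 2.** *The regular tensors contain a dense Zariski-open subset of $\mathcal M_D$.*

The proof is in Appendix B.

**Lemma 3.** *For regular $P$, we have $\dim\mathcal T_D(P)=\dim\mathcal Y_D=d(D)$. Markov equivalent DAGs have the same pivotal vertices.*

*Proof.* By Lemma 1(a), channels at non-pivotal vertices can be omitted without changing $\mathcal Y_D$. So $\dim\mathcal T_D(P)\le\dim\mathcal Y_D\le d(D)$.

Suppose $\sum_{w\text{ pivotal}}B_wP$ is tangent to $\mathcal M_D$. For each pivotal $w$, use (G2) to marginalize to a set in which $w$ has nonadjacent neighbors $s,t$. By (2) and (R3), $B_w$ is diagonal. Its column sums vanish, so $B_w=0$. Hence $\dim\mathcal T_D(P)\ge d(D)$.

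Together with Lemma 1(a), this shows that $w$ is non-pivotal exactly when every $B_wP$ is tangent to $\mathcal M_D$. That property depends only on $\mathcal M_D$. ∎

### A.3 The linearized three-view argument

Let $\mathcal D$ be the algebra of diagonal $K\times K$ matrices. Let $\mathcal D_S$ be the algebra of multiplications by functions of $x_S$. For a fixed vertex $v$, write $P_1,\dots,P_K$ for the slices of $P$ at $x_v=1,\dots,K$. Define
$$U_v(P)=\{f\in\mathbb C^{[K]^{V\setminus v}}: f\otimes\xi\in\mathcal T_D(P)\text{ for every zero-sum }\xi\in\mathbb C^K\},$$
with $\xi$ in coordinate $v$. Marginalizing to an ancestral set $W\ni v$ sends $U_v(P)$ into $U_v(P^W)$.

**Lemma 4.** *Let $P$ be regular.*

*(a) $U_v(P)\subseteq\mathcal D_{N(v)}P^{-v}$, with equality if $v$ is a sink.*

*(b) If $v$ is not simplicial, then $U_v(P)\subseteq\mathrm{span}\{P_1,\dots,P_K\}$.*

*Proof.* Let $f\in U_v(P)$.

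(a) Take $t=v$ and any $s\notin N[v]$. Then
$$\nabla\big((f\otimes\xi)/P\big)=\gamma(x)\otimes[\xi/r_x],$$
where $\gamma$ is the class of $f/P^{-v}$ as a vector in $x_s$. By (2) and (R4), $\gamma=0$. Thus $f/P^{-v}$ does not depend on $x_s$. If $v$ is a sink, the perturbations $\dot\theta_v=g(x_{\mathrm{pa}(v)})\xi(x_v)$ give the reverse inclusion.

(b) Let $s,t$ be nonadjacent neighbors of $v$. Fix a category $i$, and choose $i',k$ so that all three are distinct. Apply (2) to $F=f\otimes(e_i-e_{i'})$. Since $F$ vanishes on $x_v=k$, (R3) shows that $B_w$ is diagonal for every $w\in Z\setminus v$. On $x_v=i$, identity (2) therefore gives
$$\nabla\Big(\big(f-\sum_j\beta_{ij}P_j\big)/P_i\Big)=0\tag{3}$$
for some constants $\beta_{ij}$.

Fix all coordinates other than $v,s,t$. Then $P_j=y_j\otimes z_j$ as a matrix in $(x_s,x_t)$. By (R1), both $(y_j)$ and $(z_j)$ are bases. Expand $f=\sum_{a,b}f_{ab}\,y_a\otimes z_b$. Equation (3) says that
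$$f-\sum_j\beta_{ij}\,y_j\otimes z_j\in y_i\otimes\mathbb C^K+\mathbb C^K\otimes z_i.$$
Thus $f_{ab}=\beta_{ia}\mathbf 1[a=b]$ whenever $a,b\ne i$.

Since $K\ge3$, every pair $a,b$ avoids some $i$. The off-diagonal coefficients therefore vanish, and the diagonal ones do not depend on the fixed coordinates. So $f=\sum_af_{aa}P_a$. ∎

**Lemma 5.** *Let $P$ be regular, let $u\in V$ and $R\subseteq V$, and let $\mathcal A$ be a conjugate of $\mathcal D$. Suppose $a\mapsto a_uP$ is injective on $\mathcal A$, and that $a_uP/P$ depends only on $x_R$ for every $a\in\mathcal A$.*

*(a) If $u$ has a neighbor outside $R$, then $\mathcal A=\mathcal D$ and $u\in R$.*

*(b) If $u\notin R$, then $u$ has exactly one neighbor $p$, this neighbor lies in $R$, and $\mathcal A=\Theta\mathcal D\Theta^{-1}$, where $\Theta[i,j]=P(x_u=i\mid x_p=j)$.*

*Proof.* (a) Let $z\notin R$ be a neighbor, and let $\Pi$ be an $(x_u,x_z)$-slice of $P$. The hypothesis gives $a\Pi=g\Pi$ for a diagonal matrix $g$. By (R1), $a=g$. So $\mathcal A=\mathcal D$. For nonscalar $a$, the ratio $a_uP/P$ then depends on $x_u$, so $u\in R$.

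(b) By (a), all neighbors of $u$ lie in $R$. Since $u\notin R$, every vector $P(\cdot,x_{V\setminus u})$ is an eigenvector of every $a\in\mathcal A$. Condition (R2) excludes two or more neighbors, and injectivity excludes none. With one neighbor, these vectors are multiples of the columns of $\Theta$, which form a basis by (R1). ∎

### A.4 Comparing two explanations

Call $(D,P)$ and $(D',P')$ *linked* if both tensors are regular and there are channels $A=\bigotimes_uA_u$ with
$$P'=AP,\qquad \mathcal T_{D'}(P')=A\,\mathcal T_D(P).$$
Put $\mathcal A_u=A_u^{-1}\mathcal DA_u$ and $\mathcal A_S=\bigotimes_{u\in S}\mathcal A_u$. Call $u$ *aligned* if $\mathcal A_u=\mathcal D$. Since $A_u$ has unit column sums, this means that $A_u$ is a permutation matrix.

The marginals of $P'$ have no zero entry, so
$$\dim\mathcal A_SP^W=K^{|S|}\quad\text{whenever }S\subseteq W.\tag{4}$$
This and its counterpart for $P'$ supply the injectivity needed in Lemma 5.

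A *conflict* is a pair $(p,l)$ with these four properties:

1. $l$ is a proxy of $p$ in some DAG Markov equivalent to $D$.
2. $\mathcal A_l=\Theta\mathcal D\Theta^{-1}$, where $\Theta[i,j]=P(x_l=i\mid x_p=j)$.
3. Neither $p$ nor $l$ is aligned.
4. $l$ is pivotal in $D'$.

**Lemma 6.** *In a linked pair, suppose $l$ is a leaf of $M$, its neighbor $p$ has a second neighbor, and property 2 holds. Then $(p,l)$ is a conflict.*

*Proof.* Either $l$ is childless with sole parent $p$, or $l\to p$ is covered and reversing it makes this so. This gives property 1.

For $g\in\mathcal D$ we have $(\Theta g\Theta^{-1})_lP=g_pP$. Applying $A$ shows that $(A_pgA_p^{-1})_pP'/P'$ depends only on $x_l$. Apply Lemma 5(b) to $P'$ with $R=\{l\}$. It shows that $p$ is a leaf attached to $l$ in the moral graph $M'$ of $D'$. It also gives $A_p\mathcal DA_p^{-1}=\Theta'\mathcal D\Theta'^{-1}$ for the corresponding conditional table $\Theta'$. Neither $\Theta$ nor $\Theta'$ has a zero entry, so neither normalizes $\mathcal D$. This gives property 3.

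If $l$ had no other neighbor in $M'$, then $P'$, and hence $P$, would be the product of a tensor on $\{p,l\}$ and a tensor on the other vertices. This contradicts (R1) for the second edge at $p$. So $l$ is non-simplicial in $M'$, and (G2) gives property 4. ∎

**Lemma 7.** *If a linked pair has no conflict, then $D$ and $D'$ are Markov equivalent and every pivotal vertex is aligned.*

*Proof.* We use induction on $n$. The case $n=1$ is trivial.

Let $v$ be a sink of $D'$, with parent set $S$ in $D'$. All neighborhoods $N(\cdot)$ below refer to $D$. Channels preserve zero-sum vectors, so Lemma 4(a), applied to both explanations, gives
$$\mathcal A_SP^{-v}=U_v(P)\subseteq\mathcal D_{N(v)}P^{-v}.\tag{5}$$
Since $v$ is a sink of $D'$, the space on the left contains the slices $P_j$.

*Step 1: $S\subseteq N(v)$, and every unaligned $u\in S$ has $N[u]\subseteq N[v]$.*

For $u\in S$ and $a\in\mathcal A_u$, each $a_uP_j$ lies in $U_v(P)$. By (5), $a_uP/P$ depends only on $x_{N[v]}$.

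If $u\notin N[v]$, Lemma 5(b) makes $u$ a leaf attached to some $p\in N(v)$, with property 2. As $v$ is a second neighbor of $p$, Lemma 6 gives a conflict. Hence $u\in N(v)$. The other assertion is Lemma 5(a).

*Step 2: $S=N(v)$.*

Let $W=\mathrm{An}(N[v])$. The children of $v$, and those of every unaligned $u\in S$, lie in $W$. These vertices therefore have the same neighbors in $M_W$ as in $M$.

Suppose $v$ is not simplicial in $M_W$. Lemma 4(b) and (4) give $|S|\le1$. If $S$ were empty, $v$ would be independent of the other vertices, contradicting (R1). So $S=\{u\}$.

For each $a\in\mathcal A_u$, Lemma 4(b) now gives a matrix $b$ with $a_uP^W=b_vP^W$. Apply (2) and (R3) to nonadjacent neighbors of $v$ in $M_W$. They show that $b$ is diagonal. By Lemma 5(b) with $R=\{v\}$, the vertex $u$ is a leaf of $M_W$ attached to $v$, and $\mathcal A_u=\Theta\mathcal D\Theta^{-1}\ne\mathcal D$. Being unaligned, $u$ is also a leaf of $M$. Lemma 6 gives a conflict, a contradiction.

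So $v$ is simplicial in $M_W$. The last vertex $c$ of $W$ lies in $N[v]$, and (G1) gives $N[v]\subseteq\mathrm{fa}(c)$.

Suppose $s\in N(v)\setminus S$. Since $v$ is a sink of $D'$ with parents $S$, every $(x_v,x_s)$-slice of $P'^{\,\mathrm{fa}(c)}$ has rank one and nonzero sum. Undoing $A_v$ and $A_s$ preserves both properties, which contradicts (R5). Hence $S=N(v)$. Comparing dimensions in (5) gives
$$U_v(P)=\mathcal D_{N(v)}P^{-v}.\tag{6}$$

*Step 3: covered reversals make $v$ a sink of $D$.*

Suppose $v$ has children. Let $c$ be the first in a topological order, and now put $W=\mathrm{An}(\{c\})$. Marginalizing (6) shows that $U_v(P^W)$ has dimension at least $K^{|N(v)\cap W|}$. By Lemma 4(b), $v$ is simplicial in $M_W$. Then (G1) gives $\mathrm{fa}(v)\subseteq\mathrm{pa}(c)$.

In the ancestral set $W\setminus c$, the vertex $v$ is a sink. Marginalizing (6) to this set and applying Lemma 4(a) gives $\mathrm{pa}(c)\setminus v\subseteq\mathrm{pa}(v)$.

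Thus $v\to c$ is covered. Reversing it preserves (6) and removes one child of $v$. After repeating this, $v$ is a sink with parent set $S$ in both DAGs.

*Step 4: remove $v$.*

The pairs $(D-v,P^{-v})$ and $(D'-v,P'^{\,-v})$ are linked. They remain regular because an edge covered after removing a sink is also covered before.

Suppose they have a conflict $(p,l)$. After covered reversals, $l$ is a proxy of $p$ in $D-v$. We check that it is also a proxy in $D$.

* If neither vertex is in $S$, the families containing them are unchanged.
* If one is in $S$, it is unaligned, so by Step 1 its closed neighborhood is $\mathrm{fa}(v)$. The other is then in $S$ too, with the same closed neighborhood. Thus the new family $\mathrm{fa}(v)$ contains every family meeting $\{p,l\}$.

Properties 2–4 also persist when $v$ is restored. This would be a conflict in the original pair.

By induction, therefore, $D-v$ and $D'-v$ are Markov equivalent and their pivotal vertices are aligned. Restoring the common sink shows that $D$ and $D'$ are Markov equivalent.

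Finally, let $w$ be pivotal in $D$ but not in $D-v$. One of its two incomparable families must be $\mathrm{fa}(v)$. So $w\in S$ and $N[w]\not\subseteq N[v]$. By Step 1, $w$ is aligned. ∎

### Proof for Theorem 1

Lemma 3 gives the dimension.

Suppose $v$ is not pivotal, and take strictly positive parameters. For a real channel $C$ near the identity, replace $P$ by $C_vP$ and $T_v$ by $T_vC^{-1}$. By Lemma 1(a), these are valid parameters on $D$ with the same observed law. So $T_v$ is not identifiable.

For the converse we use the fiber dimension theorem [17]. For a dominant morphism $\mathcal X\to\mathcal Y$ of irreducible varieties, every component of a nonempty fiber has dimension at least $\dim\mathcal X-\dim\mathcal Y$, with equality over a dense open set.

By Lemma 2, the non-regular parameters lie in a proper closed subset of the parameter space. Apply the theorem to the whole space and to each component of this subset. For generic $Q\in\mathcal Y_D$, the subset meets the fiber over $Q$ in smaller dimension. So regular parameters are dense in that fiber.

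Valid real parameters are Zariski dense. Hence, for almost all of them, $P$ is regular and $Q=TP$ is a smooth point of $\mathcal Y_D$ with this density property.

Let $Q=T'P'$ be another regular representation on $D$. By Lemma 3, both $T\mathcal T_D(P)$ and $T'\mathcal T_D(P')$ equal the tangent space of $\mathcal Y_D$ at $Q$. The two representations are therefore linked by $A=T'^{-1}T$. They have no conflict, since a proxy is never pivotal and Markov equivalence preserves pivotal vertices.

By Lemma 7, $T'_v$ is a column permutation of $T_v$ at every pivotal $v$. This is a closed condition, so it holds on the whole fiber. ∎

### Proof for Theorem 2

Covered reversals preserve $\mathcal Y_D$, and so do proxy exchanges by (1).

Conversely, suppose $\mathcal Y_D=\mathcal Y_{D'}$. There are finitely many compositions of at most $n$ exchange maps $\sigma$, allowing covered reversals between them, and each is birational. So for generic $P\in\mathcal M_D$, all these compositions are defined and give regular tensors. Choose a smooth point $Q=TP=T'P'$ of the common variety, with such a $P$ and with $P'\in\mathcal M_{D'}$ regular. As above, the two representations are linked.

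If there is a conflict $(p,l)$, perform the required covered reversals and apply $\sigma$. This gives another regular representation of $Q$, which is again linked to $(D',P')$. Only two linking channels change:
$$A_p\mapsto A_p\Theta^{-1},\qquad A_l\mapsto A_l\Theta.$$
Both vertices were unaligned, and by property 2 the vertex $l$ is now aligned. The number of aligned vertices has increased.

After at most $n$ exchanges no conflict remains. By Lemma 7, the resulting DAG is Markov equivalent to $D'$. ∎

### Proof for Theorem 3

(a) There are finitely many DAGs. So for almost all parameters, $Q\in\mathcal Y_{D'}$ implies $\mathcal Y_D\subseteq\mathcal Y_{D'}$. Then $d(D)\le d(D')$. By irreducibility, equality holds exactly when the varieties coincide.

(b) By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical law is almost surely within $m^{-1/3}$ of $Q$ for all large $m$. So $D$ is eventually admitted. Every $\mathcal Y_{D'}$ not containing $Q$ has positive distance from $Q$, so each such $D'$ is eventually excluded. Now apply (a). ∎

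### Proof for Proposition 4

(a) Take strictly positive parameters with $\Theta$ invertible, and apply Lemma 1(b) with $C=T_p$. Give $p$ the identity transition matrix and $l$ the stochastic matrix $T_l\Theta$. The observed law is unchanged, so it remains to check that the new latent tensor is positive.

If no other table depends on $x_l$, that tensor is the law of $X$ with $(X_p,X_l)$ replaced by $(\tilde X_p,X_p)$, which is positive. This always applies when $l$ is childless. In general, positivity persists on a neighborhood of such parameters.

(b) For $K=2$, the noisy model of $a\leftarrow v\to b$ contains the three-view model of Section 3.2. That model has seven parameters, identifiable up to relabeling. Its closure is therefore the whole seven-dimensional space of tensors with sum one, which is also the variety of the complete DAG. The two DAGs have different numbers of edges, whereas both moves preserve the number of edges. ∎

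## B Generic Regularity

### Proof for Lemma 2

There are finitely many equivalent DAGs and ancestral sets, so it suffices to treat one DAG. Each of (R1)–(R4) follows from the injectivity of finitely many linear maps whose entries are rational in $\theta$. For each map, one choice of tables making it injective is enough. Tables not mentioned below are uniform.

Fix a zero-sum vector $\eta\in\mathbb R^K$ with no zero entry. For an edge $uz$ of $M$, put
$$h_{uz}(x)=\mu_{uz}(x)\big(\mathbf 1[x_u=x_z]-1/K\big).$$
If $u,z$ are adjacent in $D$, take $\mu_{uz}=1$ and assign this term to the head of their edge. Otherwise choose a common child $c$, take $\mu_{uz}=\eta(x_c)$, and assign the term to $c$. In both cases the term is an admissible perturbation of the assigned table.

**(R1).** Let the assigned table be $(1+\varepsilon h_{uz})/K$. Each slice is proportional to $\delta I+(1-\delta/K)\mathbf 1\mathbf 1^\top$ with $\delta=\varepsilon\mu_{uz}\ne0$. Its eigenvalues are $\delta$ and $K$, so it is invertible.

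**(R2).** A matrix is scalar if it has $K+1$ eigenvectors of which every $K$ are independent.

Suppose $u$ lies in a family $\mathrm{fa}(c)$ of size at least three. We can then prescribe, up to scale, at least $K(K-1)\ge K+1$ positive vectors in $x_u$ from the table $\theta_c$. When $c\ne u$, use the entries with $x_c\ne K$.

Otherwise $u$ lies in two families of size two. Make both tables proportional to $\mathbf 1\mathbf 1^\top+I$. The vectors then include the basis $\mathbf 1+3e_i$ ($i\in[K]$) and the vector $\mathbf 1+e_1+e_2$, whose coordinates in that basis are all positive.

**(R3) and (R4).** For $w\in Z$, let $\varepsilon_w=\varepsilon^{k(w)}$, where the positive integers $k(w)$ strictly decrease along a topological order. Add the terms $\varepsilon_wh_{ws}/K$ and $\varepsilon_wh_{wt}/K$ to their assigned uniform tables.

No family contains both $s$ and $t$. So $P(x^{w\to j})/P(x)$ is the product of a factor from the families containing $s$ and a factor from those containing $t$. Apart from the terms of $w$ itself, $x_w$ occurs only in terms of parents of $w$, whose scales are $o(\varepsilon_w)$. On $x_w=i$, the first factor is therefore
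$$1+\varepsilon_w\mu_{ws}(x)\,(e_j-e_i)(x_s)+o(\varepsilon_w),$$
and the second has the same form with $t$. Hence, as $\varepsilon\to0$,
$$\varepsilon_w^{-2}\nabla\varphi_{wij}\longrightarrow\mathbf 1[x_w=i]\,\mu_{ws}(x)\mu_{wt}(x)\,L_{ij},\qquad L_{ij}=[e_j-e_i]^{\otimes2}.\tag{7}$$
The multipliers $\mu$ never vanish. The tensors $L_{ij}$ for $i<j$ are linearly independent: after identifying $E$ with the zero-sum vectors, only $L_{ij}$ has a nonzero $(i,j)$ entry.

For (R3), consider a linear relation among the limits (7) on $x_v=k$.

* For $j\ne k$, set all vertices of $Z\setminus v$ to a category outside $\{k,j\}$. The coefficient of $L_{kj}$ shows that the coefficient of $(v,k,j)$ vanishes.
* For $w\ne v$, set $x_w=i$, and set the other vertices of $Z\setminus v$ to a category outside $\{i,j\}$. The coefficient of $L_{ij}$ shows that the coefficient of $(w,i,j)$ vanishes.

So the limits are independent, and (R3) holds for small $\varepsilon$.

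For (R4), let $\xi$ range over a basis of the zero-sum vectors. Consider the homogeneous system
$$\gamma(x)\otimes[\xi/r_x]=\sum_{w\in Z}\sum_{i\ne j}b^\xi_{wij}\,\varepsilon_w^{-2}\nabla\varphi_{wij}(x)$$
in the unknowns $\gamma$ and $b$. In the limit, the left side is $K\gamma(x)\otimes[\xi]$, and the right side is a symmetric tensor by (7). So $\gamma(x)$ is a multiple of every $[\xi]$. Since $\dim E\ge2$, we get $\gamma=0$. Independence of the limits then gives $b=0$. The limiting system is injective, so the system is injective for small $\varepsilon$.

**(R5).** Fix the tables other than $\theta_c$ so that $P^{\mathrm{pa}(c)}$ has no zero entry. Let $q=|\mathrm{fa}(c)|-2$, and fix channels on the $q$ vertices of $\mathrm{fa}(c)\setminus\{v,s\}$. As $\theta_c$ varies, the transformed tensor ranges bijectively over the affine space of tensors with prescribed sums over $x_c$.

* If $c\in\{v,s\}$, each slice ranges independently over an affine space of dimension $K(K-1)$. Its rank-one members with nonzero sum have dimension at most $K-1$. The forbidden tensors thus have codimension at least $(K-1)^2K^q$.
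* If $c\notin\{v,s\}$, then $q\ge1$, and the $(K-1)K^{q-1}$ slices with $x_c\ne K$ are unconstrained. The forbidden tensors have codimension at least $(K-1)^3K^{q-1}$.

The channels range over a variety of dimension $qK(K-1)$. For $q=0$ this is zero. For $q\ge1$ it is smaller than both codimensions, because $K^{q-1}\ge q$ and $(K-1)^2>K$. So the union of the forbidden sets over all channels has positive codimension among the tables $\theta_c$. The parameters violating (R5) therefore form a constructible set that is not dense. ∎
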